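# Sharp Orders of Tolerable Time-Variation for Linear Feedback Systems with a Given Frozen-Time Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear discrete-time feedback system with $m$ channels, we study the largest time-variation under which frozen-time data guarantee $\ell_\infty$-stability. The frozen closed loops have gain at most $L$ in the fading-memory norm of degree $\sigma_0$, and variation is measured with degree $\sigma\in[1,\sigma_0)$. The frozen open loops have finite gains of degree $\sigma$, with no common bound. For $m\ge2$ and $L\ge200\sigma_0^5$, the tolerable $N$-width average variation rate is $L^{-1}[\ln\sigma+N^{-1}\ln(2+N/(m\ln L))]$, up to factors depending only on $\sigma_0$. If also $\sigma=1$, the tolerable size of jumps at least $N$ steps apart has order $L^{-1}[1+N/(m\ln L)]$. Explicit unstable periodic loops attain both orders. For $m=1$, $\sigma=1$ and fixed $N$, the tolerable rate is $L^{-\beta+o(1)}$ as $L\to\infty$, with an explicit exponent $\beta<1$.

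## I. Introduction

A time-varying feedback loop is commonly analyzed through the time-invariant loops obtained by freezing it at each instant. If these are uniformly stable and change slowly enough, the loop itself is stable. Desoer [1] proved this for matrix recursions. Zames and Wang [2] and Dahleh and Dahleh [3] treated convolution operators. The rate of variation allowed in [2] is proportional to $1/L$, where $L$ is an exponentially weighted gain of the frozen closed loops.

In adaptive switching control, a loop may change rarely but by a large amount. Sung, Patil, and Safonov [4] therefore replaced the worst-case rate by its average over windows of $N$ steps, and also allowed non-linear loops. Their bound on this average, however, decreases exponentially with $N$. For state-space models, average-variation conditions need not deteriorate with the window length [5], [6], and classical freezing estimates are known to be attainable [7], [8]. These results do not settle the question for convolution loops, where a variation can act on an arbitrarily old part of the signal.

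Our aim is to find how far the bounds of [2] and [4] can be improved for linear loops with stable frozen open loops. For $m\ge2$ channels and large $L$, we determine the order of the tolerable average rate jointly in $N$, $m$, $L$, and the degree $\sigma$ with which variation is measured. For $\sigma=1$ we also determine the order of the tolerable isolated jump, and the exponent of $L$ for single-channel loops. The answers depend on the number of channels, which does not appear in the bounds of [2] and [4].

This dependence comes from Jensen's formula, which allows the open loop only $O(m\ln L)$ slow modes. With so few modes, a variation cannot concentrate its gain on a short pulse in the distant past. To quantify this we use a known inequality for shift-invariant spaces, proved for functions by Borwein and Erdélyi [9]. We use its discrete reproducing-filter form, as presented by Ostrovskii [10].

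Section II collects definitions, and Section III states the problem. Section IV gives the main results, which are compared with [2] and [4] in Section V. Section VI constructs unstable examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Preliminaries

Throughout, $1\le\sigma<\sigma_0$, $L\ge200\sigma_0^5$, the numbers $m$ and $N$ are positive integers, and
$$\nu\triangleq m\ln L.$$
The letters $c$ and $C$ denote positive constants that depend only on $\sigma_0$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. A prime denotes the transpose, and $|\cdot|$ the Euclidean norm or the matrix norm it induces.

**Definition 1** (*Signals and Their Norms*): A signal is a map $x:\mathbb Z\to\mathbb R^m$ that vanishes before some time. For $\gamma\ge1$ and an integer $n\ge1$, let
$$\|x\|_{\gamma\infty,t}\triangleq\sup_{\tau\le t}\gamma^{\tau-t}|x(\tau)|,\qquad \langle x\rangle_{n,t}\triangleq\sup_{\tau\le t}\sum_{k=0}^{n-1}|x(\tau-k)|.$$
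We write $\|x\|_{\infty,t}$ when $\gamma=1$. □

**Definition 2** (*Convolution Operators*): Let $z$ denote the unit delay. A matrix power series $h=\sum_{k\ge0}h_kz^k$ acts by $(hx)(t)=\sum_kh_kx(t-k)$. Its gain of degree $\gamma$ is
$$\|h\|_\gamma\triangleq\sup_{|y|=1}\sum_{k\ge0}\gamma^k|h_k'y|.$$
The parts of $h$ with $k<n$ and $k\ge n$ are denoted by $h^{<n}$ and $h^{\ge n}$. □

This gain is the least constant in $|(hx)(t)|\le\|h\|_\gamma\|x\|_{\gamma\infty,t}$, so it is the system norm of [4]. It is submultiplicative and non-decreasing in $\gamma$.

**Definition 3** (*Admissible Loop*): A linear loop $G$ is a sequence of real $m\times m$ power series $g_t$, $t\in\mathbb Z$, called its frozen-time snapshots. Put
$$a_t\triangleq I-zg_t,\qquad s_t\triangleq a_t^{-1},\qquad l_t\triangleq s_t-I.$$
The loop is *admissible* if, for every $t$,
$$\sup_{\tau\le t}\|g_\tau\|_\sigma<\infty\quad\text{and}\quad\|l_t\|_{\sigma_0}\le L.$$
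Its feedback system is $x(t)=u(t)+(zg_tx)(t)$. The loop is *stable* if there is $\Gamma<\infty$ such that $\|x\|_{\infty,t}\le\Gamma\|u\|_{\infty,t}$ for all $u$ and $t$. □

**Definition 4** (*Variation* [4]): Let $\nabla g_t\triangleq g_{t-1}-g_t$, $\delta_t\triangleq\|\nabla g_t\|_\sigma$, and $\Delta_t\triangleq a_t-a_{t-1}=z\nabla g_t$. The $N$-width average variation rate is
$$\bar d_{\sigma,N}(G)\triangleq\sup_t\frac1N\sum_{q=t-N+1}^t\delta_q.$$
A time $q$ with $\delta_q>0$ is called a *jump*. □

Note that $\|\Delta_t\|_1\le\delta_t$. The first lemma is the freezing identity on which [2] and [4] are based.

**Lemma 1:** For an admissible loop,
$$x(t)=(s_tu)(t)+\sum_{k\ge1}l_{t,k}\sum_{q=t-k+1}^t(\Delta_qx)(t-k).\tag{1}$$
Consequently,
$$|x(t)|\le2L\|u\|_{\infty,t}+L\sup_{k\ge1}\sigma_0^{-k}\sum_{q=t-k+1}^t|(\Delta_qx)(t-k)|\tag{2}$$
and
$$|x(t)|\le2L\|u\|_{\infty,t}+\sum_{q\le t}\sigma_0^{q-t}Y_q,\tag{3}$$
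where $Y_q\triangleq L\sup_{j\ge1}\sigma_0^{-j}|(\Delta_qx)(q-j)|\le L\delta_q\|x\|_{\infty,q}$.

*Proof:* Since $(a_\tau x)(\tau)=u(\tau)$, we have $(a_tx)(\tau)=u(\tau)+\sum_{q=\tau+1}^t(\Delta_qx)(\tau)$ for $\tau\le t$. Applying $s_t$ gives (1), and hence (2). Writing $k=(t-q)+j$ gives (3). ■

## III. Problem Formulation

**Problem 1:** Determine the *tolerable average rate*
$$d^*\triangleq\inf\{\bar d_{\sigma,N}(G):G\text{ is admissible and not stable}\}.$$
Determine also the *tolerable jump* $J^*$, defined as the infimum of $\sup_t\delta_t$ over the admissible loops that are not stable and whose jumps are at least $N$ steps apart. □

*Remark 1:* This is the setting of [4, Corollary 3], restricted to linear loops at rest in the remote past. As in that result, the open loop acts on signals of finite $\sigma$-norm, but no bound on its gain is prescribed. We take the input operator $F$ of [4] to be the identity. Our stability conclusions extend at once to any $F$ of finite gain. □

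## IV. Main Results

The next lemma shows that the long-memory part of a variation responds only to window sums of the signal. Its response to an isolated pulse is therefore small.

**Lemma 2:** There is $C_1$, depending only on $\sigma_0$, with the following property. For every admissible loop, every integer $n\ge C_1\nu$, every signal $x$, and all $q,t$,
$$|(\Delta_q^{\ge n}x)(t)|\le\frac{C\nu}{n}\Big(\delta_q+\frac1L\Big)\langle x\rangle_{n,t}.\tag{4}$$

*Proof:* See Appendix A. ■

The short-memory part is handled by an argument of average dwell-time type [5].

**Lemma 3:** Let $1<\gamma\le\sigma_0$, $b\ge0$, and $\kappa_q\ge0$. Suppose that any $N$ consecutive $\kappa_q$ sum to at most $K$, where $\gamma K\le N\ln\gamma$. If a signal satisfies
$$|x(t)|\le b+\sup_{k\ge1}\sigma_0^{-k}\Big(\sum_{q=t-k+1}^t\kappa_q\Big)\|x\|_{\gamma\infty,t-k-1}\tag{5}$$
for all $t\le t_1$, then $\|x\|_{\infty,t_1}\le2be^{\gamma K}$.

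*Proof:* See Appendix B. ■

We now give the order of the tolerable average rate.

**Theorem 1:** For $1\le\sigma<\sigma_0$, $L\ge200\sigma_0^5$, $m\ge2$, and $N\ge1$,
$$d^*\asymp\frac1L\left[\ln\sigma+\frac1N\ln\Big(2+\frac{N}{m\ln L}\Big)\right].\tag{6}$$
The lower bound also holds for $m=1$.

*Proof:* The lower bound is proved in Appendix C. The upper bound is Example 1 in Section VI. ■

**Corollary 1:** Let $d$ be independent of $m$. If $\bar d_{\sigma,N}(G)\le d$ guarantees stability of all admissible loops of all dimensions, then $d\le C(\ln\sigma+1/N)/L$.

*Proof:* Take $m=N+1$ in (6). ■

**Theorem 2:** For $\sigma=1$, $L\ge200\sigma_0^5$, $m\ge2$, and $N\ge1$,
$$J^*\asymp\frac1L\Big(1+\frac{N}{m\ln L}\Big).\tag{7}$$
The lower bound also holds for $m=1$.

*Proof:* The lower bound is proved in Appendix C. The upper bound is Example 2 in Section VI. ■

*Remark 2:* Let $\sigma=1$, $m\ge2$, and $N\ge2\nu$. The tolerable variation per window has order $N/(\nu L)$ if it comes in one jump, but only $\ln(N/\nu)/L$ if it may be distributed freely. Thus a burst of small jumps can destabilize a loop with far less variation than isolated large jumps require. □

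The restriction $m\ge2$ in the upper bounds is necessary, because single-channel loops have a different exponent of $L$.

**Theorem 3:** Let $m=1$ and $\sigma=1$, and define
$$\beta\triangleq\frac{1}{\ln\sigma_0}\ln\frac{2\sigma_0^2}{1+\sigma_0^2}\in(0,1).$$
Then $d^*\ge c/(NL^\beta\ln^2L)$ for $L\ge200\sigma_0^5$. For each fixed $N$,
$$\lim_{L\to\infty}\frac{\ln(1/d^*)}{\ln L}=\beta.\tag{8}$$

*Proof:* See Appendix E. ■

*Remark 3:* The lower bound in Theorem 3 uses the stability of the frozen open loops. In the matching example, the open-loop gains are finite at every time but grow with time, as Definition 3 permits. □

*Remark 4:* The lower bounds in Theorems 2 and 3 remain valid for $\sigma>1$, since $\|\cdot\|_1\le\|\cdot\|_\sigma$. One may also ask for a finite gain in the weighted norm $\|\cdot\|_{\sigma\infty,t}$, as in [2]. Multiplying signals by $\sigma^t$ and replacing $g_t(z)$ by $\sigma g_t(\sigma z)$ reduces that question to the case $\sigma=1$. The three theorems then apply with $\sigma_0/\sigma$ in place of $\sigma_0$ and with the thresholds divided by $\sigma$. □

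## V. Comparison with [2] and [4]

Apart from a factor smaller than one, the average rate allowed by [4, Corollary 3] is
$$\frac{e\ln(\sigma_0/\sigma)}{L}\Big(\frac{\sigma}{\sigma_0}\Big)^{N-1}.\tag{9}$$
For linear loops, Theorem 1 shows that (9) is too small by a factor exponential in $N$. When $\sigma>1$, the tolerable rate does not tend to zero at all. The periodic jumps allowed in [4, Remark 13] have size at most $N$ times (9), which tends to zero. By Theorem 2 and Remark 4, the tolerable size grows at least linearly in $N$.

The condition of [2], in the form quoted in [4, (28)], is the case $N=1$ of (9). Since $\delta_t\le N\bar d_{\sigma,N}(G)$, it allows average rates of order $1/(NL)$ and jumps of order $1/L$. For $\sigma=1$, Theorems 1 and 2 improve these orders by the factors $\ln(2+N/\nu)$ and $1+N/\nu$, and for $m\ge2$ no further improvement in order is possible. For a single channel, Theorem 3 lowers the exponent of $L$ from $1$ to $\beta$. At the value $\sigma_0=1.44$ used in [4, Example 2], $\beta\approx0.82$.

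Our stability results are for linear loops only. The upper bounds, including Corollary 1, also limit every condition of this type for non-linear loops, since those include the linear ones.

## VI. Examples

Let $m\ge2$. We construct a loop that stores a pulse in a slowly decaying ring of delays, and recovers the pulse by switching.

Put $\Lambda\triangleq L/(200\sigma_0^3)\ge\sigma_0^2$. Let $T\ge2$ be the largest even integer with $T\le2N$ and $\sigma_0^T\le\Lambda$. Define
$$\mu\triangleq\min\{m-1,\lceil N/T\rceil\},\quad M\triangleq\mu T,\quad j\triangleq\lceil N/M\rceil,\quad\rho\triangleq\sigma^{-1}e^{-1/(jM)}.$$
We use $1+\mu$ channels and set the loop to zero on any others.

Let $f_0,\dots,f_{\mu-1}$ be the standard basis of $\mathbb R^\mu$, let $f\triangleq f_0$, and let $w_i\triangleq2^{-\min\{i,\mu-i\}}$. Define $Wf_i\triangleq(w_{i+1}/w_i)f_{i+1}$, with indices taken modulo $\mu$. Put
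$$\Phi\triangleq I-(\rho z)^TW,\qquad V\triangleq\begin{bmatrix}1+\Lambda z^2&-\Lambda zf'\\-zf&I\end{bmatrix},$$
$$s_t\triangleq\begin{bmatrix}1&0\\\Lambda^{-2}z(\theta_tI+\eta_t\Phi)f&\Phi\end{bmatrix}V.\tag{10}$$
Since $s_t(0)=I$, this defines $g_t=(I-s_t^{-1})/z$.

The switching schedule has two parameters, a number $\alpha\in(0,33]$ and an integer $R\ge0$. Let $T_0\triangleq jM+4R+4\ge N$. For each $i\in\mathbb Z$:

- $\theta_t\in\{0,\alpha\}$ changes value at time $iT_0+jM+3$;
- $\eta_t\in\{0,5\}$ changes value at the times $iT_0+jM+3+4k$, for $1\le k\le R$.

There are no other changes. The loop is periodic and has at most four modes, and every frozen closed loop has a finite impulse response.

**Lemma 4:** The loop (10) is admissible, and $j\le C(1+N/\nu)$. A change of $\theta_t$ has $\delta_t\le C\alpha j/L$, and a change of $\eta_t$ has $\delta_t\le C/L$. If $5^R\alpha\ge33\sigma^{4N}$, then some finitely supported input produces an exponentially growing output.

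*Proof:* See Appendix D. ■

***Example 1*** (*Bursts*): Take $\alpha=1/j$ and $R=\lceil\log_5(33j\sigma^{4N})\rceil$. The loop is unstable. A window of $N$ steps contains at most one change of $\theta_t$ and $R$ changes of $\eta_t$, so
$$N\bar d_{\sigma,N}(G)\le\frac{C(1+R)}{L}\le\frac CL\big[N\ln\sigma+\ln(2+N/\nu)\big].$$
This proves the upper bound in Theorem 1.

***Example 2*** (*Isolated Jumps*): Take $\sigma=1$, $\alpha=33$, and $R=0$. The loop is unstable, its jumps are $T_0\ge N$ steps apart, and their size is at most $C(1+N/\nu)/L$. This proves the upper bound in Theorem 2.

## VII. Conclusion

For admissible linear loops with at least two channels and large $L$, the tolerable average variation rate has been determined up to factors depending only on $\sigma_0$. For $\sigma=1$, the same has been done for isolated jumps, and the exponent of $L$ has been found for a single channel. The best numerical constants, and the joint dependence on $N$ and $L$ for a single channel, remain undetermined.

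## Appendix A: Proof of Lemma 2

Write $\Delta=\Delta_q=\sum_kD_kz^k$ and $r\triangleq\sigma_0^{1/4}$.

*Step 1: the slow modes.* For $|z|\le\sigma_0$, each row of $s_t(z)$ has length at most $1+L\le L^2$. By Hadamard's inequality, every minor of $s_t(z)$ has modulus at most $e^{2\nu}$. Let $\phi\triangleq\det s_q\det s_{q-1}$. Then $\phi(0)=1$ and $|\phi|\le e^{4\nu}$. Moreover,
$$\phi\Delta=\det s_{q-1}\operatorname{adj}s_q-\det s_q\operatorname{adj}s_{q-1}$$
is analytic in $|z|<\sigma_0$, with norm at most $e^{C\nu}$.

Let $z_1,\dots,z_p$ be the zeros of $\phi$ in $|z|<r^3$, counted with multiplicity. Jensen's formula gives $p\le4\nu/\ln r$. The real polynomial $P(z)\triangleq\prod_i(1-z/z_i)$ satisfies
$$|P(z)|\ge(r-1)^p\ge e^{-C\nu}\quad\text{for }|z|=\sigma_0.\tag{11}$$
By the maximum principle, $|\phi/P|\le e^{C\nu}$ on $|z|\le\sigma_0$. The function $C\nu-\ln|\phi/P|$ is therefore non-negative and harmonic in $|z|<r^3$, and it equals $C\nu$ at the origin. Harnack's inequality gives $|\phi/P|\ge e^{-C\nu}$ on $|z|\le r^2$. Hence $P\Delta=\phi\Delta/(\phi/P)$ is analytic in $|z|<r^3$, and
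$$|P(z)\Delta(z)|\le e^{C\nu}\quad\text{for }|z|\le r^2.\tag{12}$$

*Step 2: a reproducing filter.* This step follows [10, Propositions 2.2 and 2.3]. Let $\mathcal V$ be the $p$-dimensional space of real two-sided sequences $v$ with $Pv=0$, and let $k_0\triangleq\lfloor n/16\rfloor$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{k_0+1}$ onto the restriction of $\mathcal V$ to $\{0,\dots,k_0\}$.

Since $\operatorname{tr}\Pi\le p$, some row $j$ has squared length $\Pi_{jj}\le p/(k_0+1)\le16p/n$. Put $\psi\triangleq\sum_i\Pi_{ji}z^{j-i}$. Then $(\psi v)(j)=v(j)$ for $v\in\mathcal V$, and shift invariance gives $\psi v=v$. Thus $P$ divides the Laurent polynomial $1-\psi$.

Let $\varphi\triangleq\psi^2$ and $w\triangleq2k_0\le n/8$. Then $\varphi=\sum_{|i|\le w}\varphi_iz^i$, and $|\varphi_i|\le16p/n$ by the Cauchy–Schwarz inequality. Since $1-\varphi=(1-\psi)(1+\psi)$, the function $Q\triangleq z^w(1-\varphi)/P$ is a polynomial. By (11) and the maximum principle, $|Q|\le e^{C\nu}\sigma_0^{2w}$ on $|z|\le\sigma_0$.

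*Step 3: the tail.* Apply Cauchy's estimate on $|z|=r^2$ to $z^w(1-\varphi)\Delta=QP\Delta$. By (12), for $k\ge n$,
$$\Big|D_k-\sum_{|i|\le w}\varphi_iD_{k-i}\Big|\le e^{C\nu}\sigma_0^{2w-k/2}\le e^{C\nu}\sigma_0^{-k/4}.$$
Since $L\le e^\nu$, the right-hand sides sum over $k\ge n$ to at most $C/(nL)$, provided $n\ge C_1\nu$ with $C_1$ large. For a unit vector $y$ it follows that
$$|y'(\Delta^{\ge n}x)(t)|\le\frac{16p}{n}\sum_{i\ge0}|D_i'y|\sum_{k\ge n,\ |k-i|\le w}|x(t-k)|+\frac{C}{nL}\|x\|_{\infty,t}.$$
The inner sum covers at most $2w+1\le n$ consecutive times. Both it and $\|x\|_{\infty,t}$ are therefore at most $\langle x\rangle_{n,t}$. Since $\sum_i|D_i'y|\le\delta_q$, this proves (4). ■

## Appendix B: Proof of Lemma 3

For $\tau\le t$, put $S(\tau,t)\triangleq\gamma\sum_{q=\tau+1}^t\kappa_q$. The hypothesis gives $S(\tau,t)\le\gamma K+(t-\tau)\ln\gamma$. Hence $Z(t)\triangleq\sup_{\tau\le t}\gamma^{\tau-t}e^{S(\tau,t)}$ satisfies
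$$1\le Z(t)\le e^{\gamma K},\qquad Z(\tau)\le\gamma^{t-\tau}e^{-S(\tau,t)}Z(t).$$

We show by induction that $\|x\|_{\gamma\infty,t}\le2bZ(t)$ for $t\le t_1$. This holds before the signal starts. Suppose it holds at all times before $t$. With $S=S(t-k,t)$, the $k$th term in (5) is at most $2bZ(t)Se^{-S}\le bZ(t)$. Thus $|x(t)|\le2bZ(t)$. Also $\gamma^{-1}\|x\|_{\gamma\infty,t-1}\le2bZ(t)$, which completes the induction. ■

## Appendix C: Proof of the Lower Bounds in Theorems 1 and 2

Fix $t_1$, and put $U\triangleq\|u\|_{\infty,t_1}$ and $X\triangleq\|x\|_{\infty,t_1}<\infty$. By (3),
$$X\le2LU+CLX\sup_q\delta_q.$$
The loop is therefore stable whenever
$$\sup_q\delta_q\le c/L.\tag{13}$$

*Theorem 1.* Write $\bar d=\bar d_{\sigma,N}(G)$. It suffices to prove stability under each of the following conditions, where $C_2$ is large and depends only on $\sigma_0$:

(i) $NL\bar d\le c$;

(ii) $\sigma>1$ and $L\bar d\le(\ln\sigma)/\sigma_0$;

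(iii) $N\ge C_2\nu$ and $NL\bar d\le A\triangleq\frac19\ln(N/\nu)$.

Condition (i) implies (13).

Under (ii), insert $|(\Delta_qx)(\tau)|\le\delta_q\|x\|_{\sigma\infty,\tau-1}$ into (2). Lemma 3 then applies with $\gamma=\sigma$, $\kappa_q=L\delta_q$, $K=NL\bar d$, and $b=2LU$.

Under (iii), let $n\triangleq\lfloor N/(e^2A)\rfloor$ and $\gamma\triangleq e^{1/n}$. For large $C_2$ we have $A\ge1$, $C_1\nu\le n\le N$, and $\gamma\le\sigma_0$. Summing (3) over $n$ consecutive times gives
$$\langle x\rangle_{n,t_1}\le2nLU+CAX.$$
For $\tau\le t_1$, Lemma 2 and the bound $\delta_q\le A/L$ now give
$$|(\Delta_q^{\ge n}x)(\tau)|\le\frac{C\nu A}{nL}(2nLU+CAX).$$
The other part of $\Delta_q$ satisfies $|(\Delta_q^{<n}x)(\tau)|\le e\delta_q\|x\|_{\gamma\infty,\tau-1}$, because $\gamma^n=e$. Since $\sup_kk\sigma_0^{-k}\le C$, inequality (2) yields (5) with
$$\kappa_q=eL\delta_q,\qquad K=eA,\qquad b=C\nu ALU+\frac{C\nu A^2}{n}X.$$
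Moreover $\gamma K\le e^2A\le N/n=N\ln\gamma$, so Lemma 3 gives $X\le2be^{e^2A}$. The coefficient of $X$ on the right is at most
$$CA^3e^{e^2A}\,\frac{\nu}{N}=CA^3e^{(e^2-9)A}.$$
This is at most $1/2$ when $C_2$ is large. Hence $X\le\Gamma U$, with $\Gamma$ independent of $t_1$ and $u$.

*Theorem 2.* By (13), we may assume $N\ge C_3\nu$ with $C_3$ large, so that $n\triangleq\lfloor N/4\rfloor\ge C_1\nu$. Let $J\triangleq\sup_q\delta_q$ and $Y\triangleq\sup_{q\le t_1}Y_q<\infty$. By (3), up to time $t_1$ we can write $x=x^0+x^1$, where the two signals satisfy
$$|x^0(t)|\le2LU,\qquad|x^1(t)|\le\sum_{q\le t}\sigma_0^{q-t}Y_q.$$
The numbers $Y_q$ vanish except at jumps, which are at least $4n$ steps apart. Hence $\|x^1\|_{\infty,t_1}\le\langle x^1\rangle_{n,t_1}\le CY$. Also, for a jump $q\le t_1$,
$$|x^1(t)|\le C\sigma_0^{-n}Y\quad\text{for }q-2n\le t<q.\tag{14}$$

We estimate $L\sigma_0^{-j}|(\Delta_qx^1)(q-j)|$. For $j>n$ it is at most $CLJ\sigma_0^{-n}Y$. For $j\le n$, the part $\Delta_q^{<n}$ contributes at most $CLJ\sigma_0^{-n}Y$ by (14), and the part $\Delta_q^{\ge n}$ contributes at most $C\nu(LJ+1)Y/n$ by Lemma 2. Adding the contribution of $x^0$, we obtain
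$$Y\le2L^2JU+\frac{C\nu}{N}(LJ+1)Y.$$
If $C_3$ is large and $LJ\le cN/\nu$, the coefficient of $Y$ on the right is at most $1/2$. Then $Y\le4L^2JU$, and (3) proves stability. ■

## Appendix D: Proof of Lemma 4

*Parameters.* We have $M\le N+T\le3N$, so $N\le jM\le4N$. If $M\ge N$, then $j=1$. Otherwise $\mu=m-1$ and $T+2\le2N$, so the maximality of $T$ gives $\sigma_0^{T+2}>\Lambda$. Then $T\ge c\ln L$ and $M\ge c\nu$. In both cases $j\le C(1+N/\nu)$.

We have $|W|\le2$, $W^\mu=I$, $W^if=w_if_i$ for $0\le i<\mu$, and $\sum_{i<\mu}w_i\le3$. Since $\rho\sigma<1$, it follows that $\|\Phi^{-1}\|_\sigma<\infty$ and
$$f'\Phi^{-1}f=\sum_{k\ge0}(\rho z)^{kM},\qquad\|\Phi^{-1}f\|_\sigma\le\frac{3}{1-e^{-1/j}}\le6j.\tag{15}$$

*Frozen-time gains.* Let $H\triangleq[\,1+\Lambda z^2\ \ {-\Lambda zf'}\,]$. The two block rows of $s_t$ are
$$H\quad\text{and}\quad\Lambda^{-2}z(\theta_tI+\eta_t\Phi)fH+\Phi[\,-zf\ \ I\,].$$
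Using $\|H\|_{\sigma_0}\le3\Lambda\sigma_0^2$ and $\|\Phi\|_{\sigma_0}\le3\Lambda$, we get
$$\|l_t\|_{\sigma_0}\le1+3\Lambda\sigma_0^2+144\sigma_0^3+6\Lambda\sigma_0\le L.$$

*Variation.* Direct multiplication shows that
$$V^{-1}=\begin{bmatrix}1&\Lambda zf'\\zf&I+\Lambda z^2ff'\end{bmatrix},\qquad a_t=V^{-1}\begin{bmatrix}1&0\\-\Lambda^{-2}z(\theta_t\Phi^{-1}+\eta_tI)f&\Phi^{-1}\end{bmatrix}.\tag{16}$$
Thus $\sup_t\|g_t\|_\sigma<\infty$, and the loop is admissible. The bounds on $\delta_t$ follow from (15), (16), and $\|V^{-1}\|_\sigma\le C\Lambda$.

*Instability.* Let $x_1$ be the first component of $x$, and put $y\triangleq f'\Phi^{-1}f\,x_1$. Let $\theta\cdot$ and $\eta\cdot$ denote pointwise multiplication in time. By (16), the feedback equation is
$$V^{-1}\begin{bmatrix}1&0\\0&\Phi^{-1}\end{bmatrix}x=u+\Lambda^{-2}\theta\cdot V^{-1}\begin{bmatrix}0\\z\Phi^{-1}fx_1\end{bmatrix}+\Lambda^{-2}\eta\cdot V^{-1}\begin{bmatrix}0\\zfx_1\end{bmatrix}.$$
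Apply $H$, the first row of $V$. The left side becomes $x_1$. The signal multiplied by $\theta$ has first component $\Lambda y(t-2)$, and its lower block has $f$-component $y(t-1)+\Lambda y(t-3)$. So $H$ maps its product with $\theta$ to
$$\Lambda(\theta_t-\theta_{t-1})y(t-2)+\Lambda^2(\theta_{t-2}-\theta_{t-1})y(t-4).$$
The $\eta$ term has the same form, with $x_1$ in place of $y$. Therefore
$$x_1(t)=(Hu)(t)+\nabla\theta_{t-1}\,y(t-4)+\nabla\eta_{t-1}\,x_1(t-4)-\frac{\nabla\theta_t\,y(t-2)+\nabla\eta_t\,x_1(t-2)}{\Lambda}.\tag{17}$$

Let $u$ be the impulse response of the first column of $V^{-1}$. It is finitely supported, and $Hu$ is the unit pulse at $t=0$. All jumps occur at odd times and $M$ is even. By induction, $x_1$ and $y$ vanish at odd times, and the last term of (17) is always zero. After time zero, $x_1$ can thus be non-zero only one step after a jump.

Let $Q_i\triangleq|x_1(iT_0)|$, so that $Q_0=1$. We show by induction that, for $i\ge0$,
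$$\sum_{t<iT_0}|x_1(t)|\le Q_i/2\quad\text{and}\quad Q_{i+1}\ge6Q_i.$$
The first inequality holds for $i=0$. Assume it for $i$. Since $x_1$ vanishes on $(iT_0,iT_0+jM]$, equation (15) gives
$$|y(iT_0+jM)|\ge\rho^{jM}Q_i/2\ge\sigma^{-4N}Q_i/(2e).$$
By (17), the change of $\theta_t$ creates a pulse of modulus $\alpha|y(iT_0+jM)|$. Each of the next $R$ jumps creates a pulse five times as large as the preceding one, and the last pulse is at time $(i+1)T_0$. Hence $Q_{i+1}\ge33Q_i/(2e)\ge6Q_i$, and
$$\sum_{t<(i+1)T_0}|x_1(t)|\le\tfrac32Q_i+Q_{i+1}\sum_{k=1}^R5^{-k}\le\tfrac12Q_{i+1}.$$
This completes the induction, and $Q_i\ge6^i$. ■

## Appendix E: Proof of Theorem 3

*Lower bound.* Since $\|a_t\|_1<\infty$, the function $s_t$ has no zeros in $|z|<1$. Put $v_0\triangleq\ln\sigma_0$ and $h(\zeta)\triangleq s_t(\sigma_0\zeta)/(2L)$. Then $|h|\le1$ in the unit disc, and each zero of $h$ there has modulus $e^{-v}$ with $0<v\le v_0$.

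On $|\zeta|\le e^{-v_0}$, the Blaschke factor of such a zero has modulus at most
$$\frac{e^{-v_0}+e^{-v}}{1+e^{-v_0-v}}=e^{-\chi(v)},\qquad\chi(v)\triangleq\ln\cosh\frac{v_0+v}{2}-\ln\cosh\frac{v_0-v}{2}.$$
We have $\chi(0)=0$ and $\chi(v_0)=(1-\beta)v_0$. The derivative $d\chi/dv=\sinh v_0/(\cosh v_0+\cosh v)$ is decreasing for $v\ge0$. By concavity, $\chi(v)\ge(1-\beta)v$ on $[0,v_0]$, and the slope at zero satisfies $\tanh(v_0/2)\ge1-\beta$.

For the zero-free factor $h_0$ of $h$, Harnack's inequality gives $|h_0(\zeta)|\le|h_0(0)|^{\tanh(v_0/2)}$ on the same disc. Multiplying these estimates, we get $|h(\zeta)|\le|h(0)|^{1-\beta}$ there. Equivalently, $|s_t(z)|\le(2L)^\beta$ for $|z|\le1$.

It follows that $|l_{t,k}|\le\min\{(2L)^\beta,L\sigma_0^{-k}\}$, and so $\sum_kk|l_{t,k}|\le CL^\beta\ln^2L$. By (1),
$$\|x\|_{\infty,t}\le2L\|u\|_{\infty,t}+CL^\beta(\ln^2L)\,N\bar d_{1,N}(G)\,\|x\|_{\infty,t}.$$
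This proves the lower bound on $d^*$.

*Upper bound, Step 1: a zero of an integral.* Let
$$\Psi(\xi,\kappa)\triangleq\int_0^1e^{\xi v}v^\kappa\,dv,$$
which is analytic for $\operatorname{Re}\kappa>-1$. At $(2\pi\mathrm i,0)$ we have $\Psi=0$ and $\partial_\xi\Psi=1/(2\pi\mathrm i)$. Hence there is an analytic branch $\xi(\kappa)$ of simple zeros with $\xi(0)=2\pi\mathrm i$. Integrating $\partial_\kappa\Psi$ by parts gives
$$\frac{d\xi}{d\kappa}(0)=\int_0^1\frac{e^{2\pi\mathrm iv}-1}{v}\,dv.$$
The imaginary part of this number is $\int_0^1v^{-1}\sin(2\pi v)\,dv>0$. Take $\kappa=\varepsilon(\varepsilon_1-\mathrm i)$, choosing first $\varepsilon_1>0$ and then $\varepsilon>0$ small. We obtain a simple zero $\xi_*$ of $\Psi(\cdot,\kappa)$ with $\operatorname{Re}\xi_*>0$ and $\operatorname{Re}\kappa>0$.

*Step 2: moving poles that cancel an unbounded signal.* Fix $\omega\in(0,\pi)$. In this step the implied constants depend only on $\omega$. Let $y(\tau)\triangleq2\operatorname{Re}(e^{\mathrm i\omega\tau}\tau^\kappa)$ for $\tau\ge1$, and $y(\tau)\triangleq0$ otherwise. This signal is unbounded, because its amplitude tends to infinity and its phase increments tend to $\omega$.

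Uniformly for $\xi$ near $\xi_*$,
$$t^{-\kappa-1}\sum_{\tau=1}^te^{(\xi/t-\mathrm i\omega)\tau}y(\tau)=\Psi(\xi,\kappa)+O(1/t).\tag{18}$$
Indeed, the term $e^{\mathrm i\omega\tau}\tau^\kappa$ of $y$ gives a Riemann sum of a function of bounded variation. Its conjugate gives
$$t^{\bar\kappa-\kappa-1}\sum_{\tau=1}^te^{-2\mathrm i\omega\tau}e^{\xi\tau/t}(\tau/t)^{\bar\kappa},$$
which is $O(1/t)$ by summation by parts.

By Rouché's theorem, for large $t$ the left side of (18) has a zero $\xi_t=\xi_*+O(1/t)$. Put $\lambda_t\triangleq e^{\mathrm i\omega-\xi_t/t}$. For large $t$,
$$|\lambda_t|<1,\qquad\frac{1}{1-|\lambda_t|}=O(t),\qquad\lambda_t-\lambda_{t-1}=O(t^{-2}),\tag{19}$$
and $\sum_{k\ge0}\lambda_t^ky(t-k)=0$.

Let $\phi_t\triangleq(1-\lambda_tz)(1-\bar\lambda_tz)$ and $A_t\triangleq\lambda_t/(\lambda_t-\bar\lambda_t)$. Then $1/\phi_t$ is twice the coefficientwise real part of $A_t/(1-\lambda_tz)$. Since $y$ is real,
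$$(\phi_t^{-1}y)(t)=0\quad\text{for large }t.\tag{20}$$
Likewise, $1/\phi_t-1/\phi_{t-1}$ is twice the real part of
$$k_t\triangleq\frac{A_t-A_{t-1}}{1-\lambda_tz}+\frac{A_{t-1}(\lambda_t-\lambda_{t-1})z}{(1-\lambda_tz)(1-\lambda_{t-1}z)}.$$
By (19), $\|k_t\|_1=O(1)$ and $\|(1-\lambda_tz)k_t\|_1=O(1/t)$. Since $\lambda_t-e^{\mathrm i\omega}=O(1/t)$, also
$$\|(1-e^{\mathrm i\omega}z)k_t\|_1=O(1/t).\tag{21}$$

*Step 3: the loop.* Fix $r\in(0,1)$, and put
$$B(z)\triangleq\frac{1+rz}{1+rz/\sigma_0^2}.$$
This function is analytic on $|z|\le\sigma_0/r$ and has modulus $\sigma_0$ on the boundary. Cauchy's estimate gives $\|B^n\|_{\sigma_0}\le\sigma_0^n/(1-r)$. For large $L$, let $n$ be the largest integer with $(1+\sigma_0)^2\sigma_0^n/(1-r)\le L$.

For a large time $t_0$, define $s_t\triangleq B^n\phi_{\max\{t,t_0\}}$. Then $s_t(0)=1$ and $\|l_t\|_{\sigma_0}\le L$, and $s_t$ has no zeros in $|z|\le1$. So the loop is admissible.

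The signal $x\triangleq B^ny$ is unbounded, since $y=B^{-n}x$ and $\|B^{-n}\|_1<\infty$. By (20), the input $u(t)=(a_tx)(t)$ that produces it is finitely supported. The loop is therefore unstable.

Write $B^{-n}(z)=B^{-n}(e^{-\mathrm i\omega})+(1-e^{\mathrm i\omega}z)E(z)$, where $E$ is analytic on the closed unit disc. By (21) and the bound $\|k_t\|_1=O(1)$, a sufficiently large $t_0$ gives
$$\bar d_{1,N}(G)\le\sup_t\delta_t\le C_\omega|B(e^{\mathrm i\omega})|^{-n},$$
where $C_\omega$ depends only on $\omega$. Since $n/\ln L\to1/\ln\sigma_0$,
$$\liminf_{L\to\infty}\frac{\ln(1/d^*)}{\ln L}\ge\frac{\ln|B(e^{\mathrm i\omega})|}{\ln\sigma_0}.$$
The right side tends to $\beta$ as $r\to1$ and $\omega\to0$. Together with the lower bound on $d^*$, this proves (8). ■
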